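# The Good Proctor: Composing Counterfactuals Neutralizes Benchmark-Wide Shortcuts at the Online Learning Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

A harness tuned on a benchmark can profit from protocol regularities that all tasks share. Zhu et al. (2026) ask whether a benchmark free of such shortcuts can be constructed. Because the shortcuts are unknown, they keep an archive of counterfactuals found by a Challenger instead. We show that, when valid transformations are reversible, these counterfactuals suffice to construct the benchmark itself: apply them in sequence, each with probability one half. For every Proposer and every Challenger, the total score change that the Challenger can then exhibit is at most twice a sequential Rademacher complexity. The number of confirmed counterfactuals is therefore at most linear in a Littlestone-type dimension, where general best-response methods are exponential. It is also at most $2L/\gamma^2$ at threshold $\gamma$ when the protocol carries $L$ nats, with no restriction on the harnesses. With near-optimal agents, a second stage produces a harness that nearly attains the best shortcut-free score under every valid transformation. We prove matching lower bounds for methods that build on the Challenger's findings. Exponentially many counterfactuals can be necessary if either composition or reversibility is removed.

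## 1 Introduction

Agent benchmarks are now optimization targets. A Proposer repeatedly edits the harness around a fixed model and keeps the edits that raise the score. Zhu et al. (2026) observed that this loop can exploit a **benchmark-wide shortcut**, such as the channel in which evidence usually appears. Held-out tasks do not expose the shortcut, since they are presented under the same protocol.

Their ideal remedy is a shortcut-neutralized benchmark $B_0$, which they regard as out of reach because nobody can list the shortcuts. Their method, CHASE, lets a Challenger find one task-preserving transformation against each new harness and stores it as a constraint. The number of confirmed rounds is bounded by a packing number $(C/q)^d$ of the harness class. The link to $B_0$ requires that some composition of archived transformations already equals $B_0$.

The difficulty is that a stored counterfactual rules out only the harnesses that fail on it. A capable Proposer can handle each archived protocol as a special case and keep its shortcut. We therefore ask: *can a Challenger that defeats one harness at a time be used to build, in few rounds, a benchmark that is neutral for all harnesses?*

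For reversible transformations the answer is yes. If $T$ confirmed transformations are applied in sequence, each on a fair coin, they generate $2^T$ protocol choices at the leaves of a binary tree. A harness can undo the later transformations. Hence the harness defeated in round $t$ yields a distinguishing test at *every* node of the corresponding level. One sequence of counterexamples thus gives a complete tree of tests, and online learning theory bounds the depth of such trees. The procedure never builds the tree and needs no description of the harness class or of the valid family.

We make four contributions. First, we bound the total effect of all counterfactuals by sequential Rademacher complexity, with the best possible constant (Theorem 1). Second, we construct $B_0$ to any accuracy, simultaneously for all harnesses and also for infinite families of transformations (Theorem 2). Third, we give a finite-sample procedure, **PROCTOR**, that returns a benchmark and a nearly optimal worst-case harness (Theorem 3). Fourth, we show that its round bound is optimal up to a universal constant, and that both composition and reversibility are needed (Theorem 4).

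## 2 Related Work

**Guarantees for harness evolution.** Cai et al. (2026) study when a harness update can be adopted reliably. The closest work is CHASE (Zhu et al., 2026), from which we take the problem, the two agents and confirmation on fresh tasks. SAGA (Hamm et al., 2026) also stores failing tests. With exact oracles, its round bound is the number of agents no worse than the initial one, and this bound can be attained. Both round bounds count harnesses. Ours can be small even when the harness class is unrestricted.

**Games with best-response oracles.** Alternating a Proposer and a Challenger resembles the double oracle method (McMahan et al., 2003). Assos et al. (2023) bound its iterations by an exponential in the sequential fat-shattering dimension. Exponential costs are unavoidable in general (Hazan and Koren, 2016; Zhang and Sandholm, 2024), and Li and Huang (2026) leave open which structured families admit polylogarithmic round bounds. Montasser et al. (2021) obtain bounds polynomial in the Littlestone dimension from an attack oracle, but run an online learner for the class. We obtain a linear bound from best responses alone, provided that the Challenger's moves can be composed and inverted.

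**Averaging over transformations.** Averaging a decision rule over a known group goes back to Hunt and Stein (Lehmann and Romano, 2005). Recent work treats a given family of transformations or a specified shortcut (Montasser et al., 2024; Tahmasebi and Weber, 2025; Matton et al., 2026). Products with a fair coin for each factor are the random subproducts of Erdős and Rényi (1965) and Babai et al. (1995). Mazzarella et al. (2013) use relative entropy to prove convergence of iterated symmetrization. Here the group is unknown and an adversary chooses the factors.

**Trees and fixed points.** Our complexity measures are due to Littlestone (1988) and Rakhlin et al. (2015). Separated trees are a classical tool in Banach space geometry (James, 1972; Pisier, 1975), and Terry and Wolf (2019) build trees from translates of a set. The bare existence of the neutral score in Theorem 2 is a form of the invariant mean given by the theorem of Ryll-Nardzewski (1967). To our knowledge, the conversion of an arbitrary counterexample sequence into a tree and the resulting optimal round bounds are new.

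## 3 Composing Counterfactuals

### 3.1 Problem Setup

Let $\mathcal H$ be the class of harnesses and $\mathcal G$ the family of valid protocol transformations. The product $gb$ applies $b$ first and then $g$, and $e$ is the identity. Let $R_b(H)\in[0,1]$ be the expected score of $H$ on the released benchmark transformed by $b$, so that $R_{\rm rel}=R_e$.

A *mixture* is a finitely supported probability distribution $\nu$ on $\mathcal G$. The benchmark $B_\nu$ draws $b\sim\nu$ independently for each task, and its score is $R_\nu(H)=\mathbb E_{b\sim\nu}R_b(H)$. We identify transformations with point masses. A product of mixtures is the law of the product of independent draws. The gain over an initial harness $H_0\in\mathcal H$ is $G_\nu(H;H_0)=R_\nu(H)-R_\nu(H_0)$.

**Condition 1.** *The family $\mathcal G$ is a group. For all $H\in\mathcal H$ and $g\in\mathcal G$, there is a harness $H\circ g\in\mathcal H$ with $R_b(H\circ g)=R_{gb}(H)$ for every $b$.*

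The first part matches the reversible changes to identifiers, layout, schemas and order that Zhu et al. permit on OfficeQA. A lossless change between two disjoint formats becomes reversible if we let it exchange them.

The harness $H\circ g$ is a *wrapper*: it applies $g$ to what it sees and then runs $H$. For a mixture $\kappa$, the randomized harness $H\circ\kappa$ draws $g\sim\kappa$ for each task. Theorems 1 and 2 use wrappers only in the analysis, so for those results they may be added to $\mathcal H$ formally.

### 3.2 From an Archive to a Composed Benchmark

Start from $\nu_0=e$. When the Challenger supplies $g_t$ against the current benchmark, set
$$\nu_t=\tfrac12\nu_{t-1}+\tfrac12\,g_t\nu_{t-1}.\tag{1}$$
To present a task under $B_{\nu_T}$, go through $g_1,\dots,g_T$ in order and apply each with probability one half. This costs $T$ random bits and at most $T$ transformations.

The mirror-image rule builds a wrapper. Start from $\kappa_0=e$ and set
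$$\kappa_t=\tfrac12\kappa_{t-1}+\tfrac12\,\kappa_{t-1}g_t.\tag{2}$$

Given $\nu$, the Proposer returns some $H\in\mathcal H$. Its answer is *$\xi$-optimal* if $R_\nu(H)\ge\sup_{H'}R_\nu(H')-\xi$. Given $\nu$ and a possibly randomized harness $H$, the Challenger returns some $g\in\mathcal G$. Its answer is *$\xi$-optimal* if $R_{g\nu}(H)\le\inf_{g'}R_{g'\nu}(H)+\xi$. This is the gain-destruction objective of CHASE for a baseline with constant score.

### 3.3 Two Stages with Confirmation

PROCTOR takes a threshold $\gamma\in(0,1]$ and a failure probability $\alpha\in(0,1)$. Number the rounds $i=1,2,\dots$ across both stages, and put
$$\alpha_i=\frac{\alpha}{i(i+1)},\qquad m_i=\Big\lceil\frac1\gamma\ln\frac2{\alpha_i}\Big\rceil,\qquad n_i=\Big\lceil\frac8{\gamma^2}\ln\frac{4(m_i+1)}{\alpha_i}\Big\rceil.$$
In round $i$, score differences are estimated on $n_i$ fresh independent tasks, with rollouts and mixture draws independent across tasks. A difference is *confirmed* if its estimate is at least $3\gamma/2$.

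**Stage 1: build the benchmark.** Start from $\nu=e$ and repeat:

1. Obtain $H$ from the Proposer on $\nu$, and $g$ from the Challenger on $(\nu,H)$.
2. If $R_\nu(H)-R_{g\nu}(H)$ is confirmed, update $\nu$ by (1). Otherwise stop with $\nu^\star=\nu$ and $H^\circ=H$.

**Stage 2: build the wrapper.** Start from $\kappa=e$ and repeat:

1. Obtain $b$ from the Challenger on $(e,H^\circ\circ\kappa)$.
2. Put $a_0=e$ and draw $a_1,\dots,a_{m_i}$ independently from $\nu^\star$.
3. If $R_{a_j}(H^\circ\circ\kappa)-R_b(H^\circ\circ\kappa)$ is confirmed for some $j$, update $\kappa$ by (2) with $g=a_jb^{-1}$ for one such $j$. Otherwise stop with $H^\star=H^\circ\circ\kappa$.

The Challenger finds only protocols on which the harness does badly. Stage 1 supplies protocols on which it does well, and $a_jb^{-1}$ converts a bad one into a good one.

## 4 Theoretical Guarantees

Let $\mathcal C$ be a class of functions from a set $\mathcal Z$ to $[0,1]$, and let $\sigma_1,\dots,\sigma_T$ be independent uniform signs. A sequence is *predictable* if its $t$-th term depends only on $\sigma_1,\dots,\sigma_{t-1}$. The sequential Rademacher complexity is
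$$\mathfrak R_T(\mathcal C)=\sup_{z\text{ predictable}}\ \mathbb E\sup_{c\in\mathcal C}\sum_{t=1}^T\sigma_t\,c(z_t).$$
The sequential fat-shattering dimension at scale $\beta$ is the largest $T$ admitting predictable points $z_t$ and thresholds $s_t$ such that, for every sign vector, some $c\in\mathcal C$ satisfies $\sigma_t(c(z_t)-s_t)\ge\beta/2$ for all $t$. For binary classes and $\beta\le1$, it is the Littlestone dimension.

Two classes matter.

- The *benchmark side* is $\{H\mapsto R_b(H):b\in\mathcal G\}$. Write $\mathfrak R^{\rm B}_T$ and $d_{\rm B}(\beta)$ for its complexity and dimension.
- The *harness side* of $H$ is $\{b\mapsto R_{gb}(H):g\in\mathcal G\}$. Write $\mathfrak R^{\rm H}_T$ and $d_{\rm H}(\beta)$ for the suprema over $H$ of its complexity and dimension.

For either side ${\rm S}\in\{{\rm B},{\rm H}\}$, define
$$M_{\rm S}(\gamma)=\sup\{T\ge0:\ 2\mathfrak R^{\rm S}_T\ge\gamma T\}.$$
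This is the last time at which the standard online regret bound $2\mathfrak R_T$ is at least $\gamma$ per round.

**Theorem 1.** *Assume Condition 1. Let $g_1,\dots,g_T\in\mathcal G$ be arbitrary, and define $\nu_t$ and $\kappa_t$ by (1) and (2). For all $H_1,\dots,H_T\in\mathcal H$,*
$$\sum_{t=1}^T\big|R_{\nu_{t-1}}(H_t)-R_{g_t\nu_{t-1}}(H_t)\big|\le2\mathfrak R^{\rm B}_T.\tag{3}$$
*For all $H\in\mathcal H$ and $b_1,\dots,b_T\in\mathcal G$,*
$$\sum_{t=1}^T\big|R_{b_t}(H\circ\kappa_{t-1})-R_{g_tb_t}(H\circ\kappa_{t-1})\big|\le2\mathfrak R^{\rm H}_T.\tag{4}$$
*The constant $2$ in (3) cannot be lowered.*

Theorem 1 holds for every realized sequence, so the agents may adapt, collude and read the whole archive. If each step of (1) changes some score by at least $\gamma$, there are at most $M_{\rm B}(\gamma)$ steps. If each step destroys at least $\gamma$ of a gain over $H_0$, there are at most $M_{\rm B}(\gamma/2)$. Standard estimates make these counts explicit.

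**Proposition 1.** *Assume Condition 1, and let $0<\gamma\le1$.*

1. *On either side, $M_{\rm S}(\gamma)\le48\,d_{\rm S}(\gamma/4)\,\gamma^{-2}\ln(5/\gamma)$.*
2. *On either side, $M_{\rm S}(\gamma)\le2\gamma^{-2}\ln|\mathcal G|$.*
3. *Suppose $R_b(H)=\int f_H\,d\mu_b$, where $\mu_b$ is the law of a task together with its presentation and $0\le f_H\le1$. Put $L=\inf_\pi\sup_b{\rm KL}(\mu_b\|\pi)$. Then $M_{\rm B}(\gamma)\le2L/\gamma^2$. If each task has at most $2^n$ presentations, then $L\le n\ln2$.*

The single rule (1) meets all these bounds without knowing which is smallest. The last two do not depend on the harness class.

Call $\nu$ *$\varepsilon$-neutral* if $|R_{g\nu}(H)-R_\nu(H)|\le\varepsilon$ for all $g\in\mathcal G$ and $H\in\mathcal H$.

**Condition 2.** *Both $M_{\rm B}(\gamma)$ and $M_{\rm H}(\gamma)$ are finite for every $\gamma>0$.*

By Proposition 1, this holds for every finite group, and for infinite groups whenever both dimensions are finite at every scale.

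**Theorem 2.** *Assume Conditions 1 and 2.*

1. *Apply (1) as long as some $g_t$ changes the score of some harness by more than $\varepsilon>0$, choosing any such $g_t$. The process stops within $M_{\rm B}(\varepsilon)$ steps at an $\varepsilon$-neutral mixture.*
2. *There is a unique $R_0:\mathcal H\to[0,1]$ such that, for every $\varepsilon>0$, every $\varepsilon$-neutral $\nu$ satisfies*
$$\sup_H|R_\nu(H)-R_0(H)|\le\varepsilon.$$
*It obeys $R_0(H\circ g)=R_0(H)$. For finite $\mathcal G$, it is the score under a uniformly random transformation.*
3. *Put $G_0(H;H_0)=R_0(H)-R_0(H_0)$. Let $H_1,\dots,H_T$ be arbitrary submissions. In every round, apply (1) with a $g_t$ that minimizes $G_{g\nu_{t-1}}(H_t;H_0)$ over $g$ to within $\xi$. Then*
$$\sum_{t=1}^T\big[G_{\nu_{t-1}}(H_t;H_0)-G_0(H_t;H_0)\big]_+\le4\mathfrak R^{\rm B}_T+\xi T.$$

We take $R_0$ as the score of $B_0$, since by part 2 all nearly neutral mixtures agree with it. Part 1 then constructs $B_0$ to accuracy $\varepsilon$ for all harnesses at once. It does not assume that the archive generates $\mathcal G$, or that gain destruction is nearly subadditive.

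Part 3 bounds the shortcut gain awarded over the life of a benchmark. With an exact Challenger and $L$ as in Proposition 1, the total over $T$ submissions is at most $\sqrt{8LT}$. Without Condition 2, a nearly neutral mixture need not exist (Appendix A.3).

**Theorem 3.** *Assume Conditions 1 and 2, and put $v=\sup_HR_0(H)$. With probability at least $1-\alpha$, the following hold.*

*For arbitrary agents, Stage 1 takes at most $M_{\rm B}(\gamma)+1$ rounds and Stage 2 takes at most $M_{\rm H}(\gamma)+1$ rounds. If the answers in the last round of each stage are $\xi$-optimal, then*
$$v\le\sup_HR_{\nu^\star}(H)\le R_0(H^\circ)+2\gamma+2\xi\le v+2\gamma+2\xi,\tag{5}$$
$$\inf_bR_b(H^\star)\ge\sup_HR_{\nu^\star}(H)-5\gamma-3\xi,\tag{6}$$
$$R_{\rm rel}(H^\star)-\inf_bR_b(H^\star)\le2\gamma+\xi.\tag{7}$$

By (5), no harness scores much above the best shortcut-free score $v$ on the returned benchmark, and $H^\circ$ nearly maximizes the neutral gain $G_0$. By (6), $H^\star$ scores nearly $v$ under every valid transformation, and no harness has a substantially better worst case. By (7), the gain destruction $\Delta_b=G_e-G_b$ of Zhu et al. satisfies
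$$\Delta_b(H^\star;H_0)\le2\gamma+\xi+R_b(H_0)-R_{\rm rel}(H_0)\quad\text{for all }b\in\mathcal G.$$
Beyond the tolerance, a counterfactual can reduce the gain only by helping the baseline. The wrapper is short: it applies at most $M_{\rm H}(\gamma)(M_{\rm B}(\gamma)+1)$ returned transformations or their inverses.

For the lower bounds, call a method *Challenger-driven* if its queries and outputs are built as follows. Its transformations are products of those returned by the Challenger and of their inverses, when these exist. Its harnesses are those returned by the Proposer, wrapped in such transformations. It may form mixtures, evaluate them exactly, randomize and compute without limit. The *gap* of an output $(\nu,H)$ is
$$\sup_{H'}R_\nu(H')-\inf_bR_b(H).$$
With exact agents and $\gamma=\varepsilon/5$, PROCTOR reaches gap at most $\varepsilon$ within $M_{\rm B}(\varepsilon/5)+M_{\rm H}(\varepsilon/5)+2$ rounds.

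**Theorem 4.** *Let $m\ge1$, $n\ge2$ and $0<\varepsilon\le1/4$. For each item there is a finite instance, with exactly optimal agents, on which the claim holds for every Challenger-driven method. Items 1–4 satisfy Condition 1. Items 2–5 have binary scores.*

1. ***The round bound is optimal.*** *Here $M_{\rm B}(\varepsilon/5)+M_{\rm H}(\varepsilon/5)\le1200m$ and $L\le16m\varepsilon^2$. Gap at most $\varepsilon$ requires $m$ Challenger calls.*
2. ***The benchmark dimension is needed.*** *Here $d_{\rm B}\le n$ and $d_{\rm H}\le1$, and the score matrix and its transpose have VC dimension at most $2$. Gap below $1$ requires $n$ Challenger calls.*
3. ***The harness dimension is needed.*** *Here $d_{\rm B}\le1+\log_2n$ and $d_{\rm H}\le n$. Gap below $1$ requires $\lfloor n/2\rfloor$ calls in total.*
4. ***Composition is needed.*** *Here $|\mathcal G|=2^n$. Every output whose mixture has at most $2^{n-1}$ support points has gap at least $1/2$. CHASE, with exact evaluation, a zero-score baseline and tolerance below $1$, confirms at least $2^{n-1}$ counterfactuals if run until none remains.*
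5. ***Reversibility is needed.*** *Here $\mathcal G$ is a family of $2^n$ commuting idempotent transformations, closed under composition, and wrappers exist. Gap $0$ is attainable, but gap below $1$ requires $2^n-1$ Challenger calls.*

Thus, for binary scores and any fixed accuracy in $(0,1)$, the worst-case number of calls is $\Theta(d_{\rm B}+d_{\rm H})$. In items 4 and 5 both dimensions are at most $n$, so those lower bounds are exponential in the dimension.

## 5 A Worked Example

Consider the channel shortcut from the introduction. The evidence lies in one of $N$ channels, and the budget lets a harness open half of them. Valid transformations permute the channels, and the best shortcut-free score is $1/2$.

Against a stored archive, the Proposer opens every channel that an archived protocol has used. It keeps a perfect score until $N/2$ counterfactuals have been confirmed.

Under (1), each new transformation acts on all protocols produced so far, so the number of occupied channels can double. Scores depend only on the channel that holds the evidence, so Proposition 1(3) applies with $L\le\ln N$. Stage 1 therefore confirms at most $2\gamma^{-2}\ln N$ counterfactuals, however they are chosen.

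## 6 Discussion

A benchmark maintainer need not know the shortcuts in order to remove them. It is enough to compose the reversible counterfactuals that defeat successive submissions. The number needed is bounded by the information in the protocol, however capable the Proposer becomes.

The guarantees have limits. They concern only the features that $\mathcal G$ can change, and they assume a sound validity check. The round bounds hold for any Challenger, but the quality bounds need a nearly optimal last search in each stage. Theorem 3 requires that a harness can run its wrapper within budget. It optimizes the neutral and worst-case scores, which can differ from the constrained objective of CHASE when $H_0$ is itself sensitive to the protocol. We report no experiments.

# Supplementary Material

## A Theory and Proofs

Section A.1 proves Proposition 1. Sections A.2–A.5 prove Theorems 1–4.

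### A.1 Auxiliary Estimates and Their Proof

These arguments are standard, and the cover in part 1 follows Ben-David et al. (2009) and Rakhlin et al. (2015). We include them to fix the constants.

Subtracting $1/2$ from every function does not change $\mathfrak R_T$. For a predictable sequence $p_t\in[0,1]$, successive conditioning and $\cosh x\le\exp(x^2/2)$ give
$$\mathbb E\exp\Big(\lambda\sum_t\sigma_t(p_t-\tfrac12)\Big)\le\exp(\lambda^2T/8).\tag{A.1}$$
For $J$ such sequences, bound the maximum of the exponentials by their sum, apply Jensen's inequality and optimize $\lambda$. This gives
$$\mathbb E\max_{j\le J}\sum_t\sigma_t(p^j_t-\tfrac12)\le\sqrt{T\ln J/2}.\tag{A.2}$$

**Part 2.** Each class has at most $|\mathcal G|$ members. By (A.2), $2\mathfrak R_T\ge\gamma T$ implies $T\le2\gamma^{-2}\ln|\mathcal G|$.

**Part 3.** Fix $\pi$, $\lambda>0$ and predictable harnesses $z_t$. The variational inequality for relative entropy gives, for all $\sigma$ and $b$,
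$$\lambda\sum_t\sigma_t\big(R_b(z_t)-\tfrac12\big)\le{\rm KL}(\mu_b\|\pi)+\ln\int\exp\Big(\lambda\sum_t\sigma_t(f_{z_t}-\tfrac12)\Big)d\pi.$$
Take the supremum over $b$ and then the expectation. By Jensen's inequality and (A.1), the last term contributes at most $\lambda^2T/8$. Optimizing $\pi$ and $\lambda$ gives $\mathfrak R^{\rm B}_T\le\sqrt{LT/2}$, and hence $M_{\rm B}(\gamma)\le2L/\gamma^2$. For the last claim, let $\pi$ draw a task from the common task distribution and then one of its presentations uniformly.

**Part 1.** Let $\beta=\gamma/4$, write $\dim$ for the dimension at scale $\beta$, and suppose $\dim\mathcal C=d<\infty$. Set $\dim\emptyset=-1$. For $V\subseteq\mathcal C$ and $0\le j\le\lfloor1/\beta\rfloor$, define
$$V(z,j)=\{c\in V:\ j\beta\le c(z)<(j+1)\beta\}.$$
There are at most $5/\gamma$ indices. For nonempty $V$, call $j$ *full* if $\dim V(z,j)=\dim V$.

There cannot be full indices $j$ and $j'\ge j+2$. Otherwise a root $z$ with threshold $(j+\frac32)\beta$ would join two shattered trees into one of depth $\dim V+1$. Hence some $p(V,z)\in[0,1]$ is within $\beta$ of $c(z)$ for every $c\in V$ whose index is full. Put $p(\emptyset,z)=0$.

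A *script* lists at most $d$ times, with an index for each. It generates a predictable sequence, starting from $V=\mathcal C$. At an unlisted time $t$ it outputs $p(V,z_t)$. At a listed time with index $j$ it outputs $j\beta$ and replaces $V$ by $V(z_t,j)$.

Given $c$ and $\sigma$, list the times at which the index of $c$ is not full, together with that index. Each such time lowers $\dim V$ and keeps $c\in V$, so there are at most $d$ of them. The resulting script is within $\beta$ of $c(z_t)$ at all times. If $J$ is the number of scripts, (A.2) gives $\mathfrak R_T\le\beta T+\sqrt{T\ln J/2}$. Therefore $2\mathfrak R_T\ge\gamma T$ implies $T\le8\gamma^{-2}\ln J$.

If $d=0$, then $J=1$ and $T=0$. If $T<d$, the claim is immediate. Otherwise put $x=T/d\ge1$. The usual binomial estimate gives $\ln J\le d\,(1+\ln(5x/\gamma))$. Using $\ln x\le x\gamma^2/16-1+\ln(16/\gamma^2)$, we obtain
$$x\le\frac x2+\frac8{\gamma^2}\ln\frac{80}{\gamma^3}.$$
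Thus $x\le48\gamma^{-2}\ln(5/\gamma)$. The bound on $\mathfrak R_T$ depends only on an upper bound for the dimension, so it also holds for the supremum defining $\mathfrak R^{\rm H}_T$. ∎

### A.2 Proof of Theorem 1

Fix the realized sequences. Put $\delta_t=R_{\nu_{t-1}}(H_t)-R_{g_t\nu_{t-1}}(H_t)$, and choose $s_t\in\{\pm1\}$ with $s_t\delta_t=|\delta_t|$. Draw new independent uniform signs $\sigma_t$. Let $x_t=e$ if $\sigma_t=s_t$, and $x_t=g_t$ otherwise. By (1), the product $x_t\cdots x_1$ has law $\nu_t$.

Define a random transformation and random harnesses by
$$b=x_T\cdots x_1,\qquad z_t=H_t\circ(x_T\cdots x_{t+1})^{-1}.$$
The wrapper cancels the later factors, so $R_b(z_t)=R_{x_t\cdots x_1}(H_t)$. Since $x_{t-1}\cdots x_1$ is independent of $\sigma_t$,
$$\mathbb E\big[\sigma_tR_b(z_t)\big]=\tfrac12s_t\big(R_{\nu_{t-1}}(H_t)-R_{g_t\nu_{t-1}}(H_t)\big)=\tfrac12|\delta_t|.$$
The harness $z_t$ depends only on $\sigma_{t+1},\dots,\sigma_T$. Hence $z_T,\dots,z_1$ is predictable for the reversed signs $\sigma_T,\dots,\sigma_1$, and
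$$\frac12\sum_t|\delta_t|=\mathbb E\sum_t\sigma_tR_b(z_t)\le\mathbb E\sup_{b'\in\mathcal G}\sum_t\sigma_tR_{b'}(z_t)\le\mathfrak R^{\rm B}_T.$$
This proves (3).

For (4), put $\delta_t=R_{\kappa_{t-1}b_t}(H)-R_{\kappa_{t-1}g_tb_t}(H)$, and define $s_t$ and $x_t$ as before. By (2), $x_1\cdots x_t$ has law $\kappa_t$. Let
$$w=x_1\cdots x_T,\qquad z_t=(x_{t+1}\cdots x_T)^{-1}b_t.$$
Then $wz_t=x_1\cdots x_tb_t$, so $\mathbb E[\sigma_tR_{wz_t}(H)]=|\delta_t|/2$. The sequence $z_t$ is again predictable in reverse order. Taking the supremum over $w$ inside the expectation proves (4).

For sharpness, take the instance in item 1 of Section A.5, with $T=m$. Let $g_t$ flip coordinate $t$, and let $H_t=F_{t,+}$. The left side of (3) equals $2\theta m$, while $\mathfrak R^{\rm B}_m\le\theta m$ because all scores are $\frac12\pm\theta$. ∎

### A.3 Proof of Theorem 2

**Part 1.** After $T$ steps, (3) gives $\varepsilon T\le2\mathfrak R^{\rm B}_T$, so $T\le M_{\rm B}(\varepsilon)$. A mixture that admits no further step is $\varepsilon$-neutral.

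**Part 2.** Fix $H,H'\in\mathcal H$ and $\delta>0$. We first find a mixture $\kappa$ such that
$$|R_{\kappa a}(F)-R_{\kappa b}(F)|\le\delta\quad\text{for all }a,b\in\mathcal G,\ F\in\{H,H'\}.\tag{A.3}$$
While (A.3) fails for some $a$ and $b$, apply (2) with $g_t=ab^{-1}$, and put $b_t=b$. Adding (4) for $H$ and for $H'$ gives $\delta T\le4\mathfrak R^{\rm H}_T$. The process therefore stops within $M_{\rm H}(\delta/2)$ steps.

Let $\nu$ be $\varepsilon$-neutral. Averaging over $g\sim\kappa$ gives $|R_{\kappa\nu}(F)-R_\nu(F)|\le\varepsilon$. Combining this with (A.3), every mixture $\lambda$ satisfies
$$|R_{\kappa\lambda}(F)-R_\nu(F)|\le\varepsilon+\delta,\qquad F\in\{H,H'\}.\tag{A.4}$$
If $\nu'$ is $\varepsilon'$-neutral, apply (A.4) to both $\nu$ and $\nu'$ and let $\delta\to0$. This gives $|R_\nu(H)-R_{\nu'}(H)|\le\varepsilon+\varepsilon'$ for every $H$.

By part 1, there is a $(1/j)$-neutral mixture $\nu^{(j)}$ for each $j$. The functions $R_{\nu^{(j)}}$ are uniformly Cauchy. Their limit $R_0$ has the stated approximation property, and any function with that property must equal this limit. Also,
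$$R_0(H\circ g)=\lim_jR_{g\nu^{(j)}}(H)=R_0(H).$$
For finite $\mathcal G$, the uniform mixture is $\varepsilon$-neutral for every $\varepsilon>0$, so its score is $R_0$.

**Part 3.** Applying (A.4) to $\nu^{(j)}$ and letting $j\to\infty$ gives $|R_{\kappa\lambda}(F)-R_0(F)|\le\delta$ for $F\in\{H,H'\}$. Now $R_{\kappa\lambda}$ is an average of the scores $R_{g\lambda}$. Taking $H'=H_0$ and letting $\delta\to0$, we get, for every $H$ and every mixture $\lambda$,
$$\inf_gR_{g\lambda}(H)\le R_0(H)\le\sup_gR_{g\lambda}(H),\qquad\inf_gG_{g\lambda}(H;H_0)\le G_0(H;H_0).\tag{A.5}$$
Consequently,
$$\big[G_{\nu_{t-1}}(H_t;H_0)-G_0(H_t;H_0)\big]_+\le\big|G_{\nu_{t-1}}(H_t;H_0)-G_{g_t\nu_{t-1}}(H_t;H_0)\big|+\xi.$$
Sum over $t$, and apply (3) once to $H_1,\dots,H_T$ and once to the constant sequence $H_0$. ∎

**Condition 2 cannot simply be omitted.** This is the classical free-group argument. Let $\mathcal G$ be free on two generators, and let the score functions $b\mapsto R_b(H)$ be all indicators of subsets of $\mathcal G$. Write $W_s$ for the set of reduced words that begin with $s$. For a generator $s$, the set $s^{-1}W_s$ is the complement of $W_{s^{-1}}$. An $\varepsilon$-neutral $\nu$ therefore has $\nu(W_s)+\nu(W_{s^{-1}})\ge1-\varepsilon$. The four sets are disjoint, so summing over both generators gives $\varepsilon\ge1/2$.

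### A.4 Proof of Theorem 3

**The good event.** Condition on everything chosen before the fresh tasks of round $i$. The round estimates at most $m_i+1$ differences, each by a mean of $n_i$ independent variables in $[-1,1]$. By Hoeffding's inequality, all estimates are within $\gamma/2$ of their means, except with probability
$$2(m_i+1)\exp(-n_i\gamma^2/8)\le\alpha_i/2.$$

In a round of Stage 2, put $\phi(a)=R_a(H^\circ\circ\kappa)$ and $\bar\phi=R_{\kappa\nu^\star}(H^\circ)$, its mean under $\nu^\star$. Let $p$ be the probability that $\phi(a)\ge\bar\phi-\gamma$ for $a\sim\nu^\star$. If $\bar\phi<\gamma$, then $p=1$. Otherwise $\bar\phi\le p+\bar\phi-\gamma$. In both cases $p\ge\gamma$. Hence
$$\max_{1\le j\le m_i}\phi(a_j)\ge R_{\kappa\nu^\star}(H^\circ)-\gamma,\tag{A.6}$$
except with conditional probability $\exp(-\gamma m_i)\le\alpha_i/2$.

Since $\sum_i\alpha_i=\alpha$, all these statements hold in every executed round with probability at least $1-\alpha$. On this event, each confirmed difference is at least $\gamma$ and each unconfirmed difference is below $2\gamma$.

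**Round counts.** If Stage 1 makes $T$ updates, (3) gives $\gamma T\le2\mathfrak R^{\rm B}_T$. In Stage 2 each update has $gb=a_j$, so $T$ updates and (4) give $\gamma T\le2\mathfrak R^{\rm H}_T$. Each stage has one further round, in which it stops.

**Proof of (5).** Put $u=\sup_HR_{\nu^\star}(H)$. In the last round of Stage 1, both agents are $\xi$-optimal and the difference is unconfirmed. Therefore
$$\inf_gR_{g\nu^\star}(H^\circ)\ge R_{\nu^\star}(H^\circ)-2\gamma-\xi\ge u-2\gamma-2\xi.\tag{A.7}$$
By (A.5), $R_0(H^\circ)\ge u-2\gamma-2\xi$. Also by (A.5), every $H$ has $R_0(H)\le\sup_gR_{\nu^\star}(H\circ g)\le u$, so $v\le u$.

**Proof of (6) and (7).** In the last round of Stage 2,
$$\inf_{b'}R_{b'}(H^\star)\ge R_b(H^\star)-\xi\ge\max_{0\le j\le m_i}R_{a_j}(H^\star)-2\gamma-\xi.$$
Taking $j=0$ proves (7). Averaging (A.7) over $g\sim\kappa$ and using (A.6) shows that the maximum is at least $u-3\gamma-2\xi$. This proves (6). ∎

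### A.5 Proof of Theorem 4

Call a mixture or harness *available* if the method can build it from the answers received so far. In each instance we specify optimal answers for the agents. The arguments apply to every run, so randomization does not help.

**Item 1.** Let $\theta=2\varepsilon$ and $\mathcal G=\{\pm1\}^m$. Under $\mu_b$, the coordinates of $x\in\{\pm1\}^m$ are independent with means $2\theta b_i$. Here $x_i$ records whether the $i$-th protocol cue agrees with a binary answer. For $s\in\{\pm1\}$, the harness $F_{i,s}$ scores $(1+sx_i)/2$. Thus
$$R_b(F_{i,s})=\tfrac12+\theta sb_i,$$
and the class is closed under wrappers.

Take $\pi$ uniform and bound relative entropy by the $\chi^2$-divergence in each coordinate. This gives $L\le4m\theta^2=16m\varepsilon^2$, and hence $M_{\rm B}(\varepsilon/5)\le800m$. Each harness side consists of the two functions $\frac12\pm\theta b_i$. Therefore $\mathfrak R^{\rm H}_T\le\theta\sqrt T$ and $M_{\rm H}(\varepsilon/5)\le400$.

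We maintain the following invariant. After $k<m$ Challenger calls, returned transformations flip only coordinates up to $k$, and returned harnesses have index at most $k+1$. The Proposer answers $F_{k+1,+}$, which has the largest possible score $\frac12+\theta$ on every available mixture. The score of an available harness depends only on coordinates up to $k+1$, so the Challenger has an optimal answer that flips no others.

Every randomized harness has average score $\frac12$ over $\mathcal G$. Stopping with $k<m$ therefore leaves a gap of at least $\theta>\varepsilon$.

**Setup for items 2 and 3.** Let $\mathcal G$ be the automorphism group of the complete rooted binary tree of height $n$, and fix a leaf $o$. Harnesses are functions on the leaves, with $R_b(H)=H(bo)$ and $(H\circ g)(x)=H(gx)$. Identify each subtree with its set of leaves. Let $S_k$ be the subtree of height $k$ that contains $o$, and let $K_k$ be the subgroup that fixes every leaf outside $S_k$.

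**Item 2.** Let $\mathcal H$ consist of the indicators of subtrees of height less than $n$. The benchmark side has at most $2^n$ functions, so $d_{\rm B}\le n$. The distinct wrappers of one harness have disjoint supports, so $d_{\rm H}\le1$. Any two subtrees are nested or disjoint, which bounds both VC dimensions by $2$.

After $k<n$ Challenger calls, we maintain that returned transformations lie in $K_k$ and returned harnesses vanish outside $S_k$. The Proposer answers $\mathbf 1_{S_k}$, which scores $1$. The Challenger answers with an element of $K_{k+1}$ that exchanges $S_k$ and its sibling, which gives score $0$. While $k<n$, every available output has gap $1$.

**Item 3.** Choose leaves $z_j\in S_j\setminus S_{j-1}$ for $1\le j\le n$. Put $Z=\{z_1,\dots,z_n\}$ and $\mathcal H=\{1-\mathbf 1_{gZ}:g\in\mathcal G\}$.

In a shattered tree of depth $d$ on the benchmark side, the zero branch of the root needs $2^{d-1}$ distinct leaves inside one set $gZ$. Hence $d_{\rm B}\le1+\log_2n$. On the harness side, the all-zero path of a shattered tree tests distinct leaves, all of which lie in one set $gZ$. Hence $d_{\rm H}\le n$.

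Say that the run has *level* $\ell$ if all returned transformations lie in $K_\ell$ and all returned harnesses have the form $1-\mathbf 1_{gZ}$ with $g\in K_\ell$. Initially the level is $0$. At level $\ell$, available mixtures keep $o$ inside $S_\ell$, and available harnesses equal $1-\mathbf 1_Z$ outside $S_\ell$. Suppose $\ell\le n-2$.

*The Proposer's answer.* Take $g\in K_{\ell+2}$ that exchanges the two halves of $S_{\ell+2}$ and sends $z_{\ell+2}$ to $z_{\ell+1}$. Then $gZ\cap S_{\ell+1}=\{z_{\ell+1}\}$, so $gZ$ misses $S_\ell$. The answer $1-\mathbf 1_{gZ}$ scores $1$.

*The Challenger's answer.* A transformation affects the queried score only through its restriction to $S_\ell$. This restriction is an isomorphism onto a subtree $S$ of height $\ell$. If $S=S_\ell$, an element of $K_\ell$ has the same restriction. Otherwise $S$ lies in a single set $S_j\setminus S_{j-1}$ with $j>\ell$, so it contains at most one point of $Z$. The score is then at least $1-p$, where $p$ is the largest mass that the queried mixture gives to a leaf. An element of $K_{\ell+1}$ that sends this leaf to $z_{\ell+1}$ attains $1-p$. Hence some optimal answer lies in $K_{\ell+1}$.

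Each call thus raises the level by at most $2$. At any level up to $n-2$, some harness scores $1$ on the output mixture, while the output harness scores $0$ at $z_n$. The gap is then $1$. A smaller gap needs more than $(n-2)/2$ calls, that is, at least $\lfloor n/2\rfloor$.

**Item 4.** Let $N=2^n$ and $\mathcal G=\mathbb Z_N$. The harnesses are the zero harness and all $F_S$ with $|S|=N/2$, where $R_b(F_S)=\mathbf 1\{b\in S\}$. If $\nu$ has at most $N/2$ support points, some $F_S$ scores $1$ on it. Every randomized harness has average score at most $1/2$ over $\mathcal G$. The gap is therefore at least $1/2$.

The CHASE Proposer maximizes the released gain, subject to gain destruction at most the tolerance on each archive entry. While the archive has at most $N/2$ entries, some $S$ contains it, so every optimal feasible harness has released gain $1$. That harness scores $0$ under some $b$. The Challenger thus confirms gain destruction $1$, and feasibility implies that $b$ is new. The archive starts with one entry, so at least $N/2$ counterfactuals are confirmed.

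**Item 5.** This adapts the bigger-number game (Zhang and Sandholm, 2024). Let $N=2^n$ and $\mathcal G=\{0,\dots,N-1\}$, with product $gb=\max(g,b)$. For $0\le j\le N-1$, put $R_b(F_j)=\mathbf 1\{b<j\}$. Then $F_j\circ g$ equals $F_j$ if $g<j$, and $F_0$ otherwise. The point mass at $N-1$ is exactly neutral and gives gap $0$.

After $k<N-1$ Challenger calls, we maintain that returned transformations are at most $k$ and returned harnesses have index at most $k+1$. The Proposer answers $F_{k+1}$, which scores $1$. The Challenger answers $k+1$, which gives score $0$. Products create no larger transformation, so the gap remains $1$ until $N-1$ Challenger calls have been made. ∎
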